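# Optimal Feature Selection for $k$-means Clustering of $m$ Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the number of features that must be selected for $k$-means clustering depends on the number $m$ of points. The best known method keeps $O(k/\varepsilon^2)$ rescaled features and preserves the cost of every clustering within a factor $1\pm\varepsilon$. We show that fewer features suffice when the average cluster size is well below $1/\varepsilon^2$. For all $2\le k<m$ and $0<\varepsilon<1/3$, the worst-case number of features is

$$
\Theta\Big(\min\Big\{m^2,\ \frac{\sqrt{mk\lambda}}{\varepsilon}\Big\}\Big),\qquad
\lambda=\min\Big\{\frac mk,\ \ln k,\ \ln\Big(1+\frac{k}{m\varepsilon^2}\Big)\Big\}.
$$

A randomized polynomial-time algorithm attains this bound. The same method shows that, with $z$ outliers and any number of points, $\Theta(k/\varepsilon^2+z/\varepsilon)$ features are necessary and sufficient. The previous bound for that problem was $O((k+z)/\varepsilon^2)$.

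## 1 Introduction

Boutsidis, Zouzias, Mahoney and Drineas [1] showed that $k$-means can be run on a few rescaled input features at a constant-factor loss in the objective. The number of features they select does not depend on the number of points, and neither does the number in later improvements. Such bounds suit data with very large clusters. High-dimensional data often has small ones. For example, the ORL faces used in [1] have 4096 features but only ten points per cluster. This suggests a question: *do small clusters need fewer features, and if so, how many?*

Let the rows of $A\in\mathbb R^{m\times n}$ be $m$ points with $n$ features. The cost of a partition of the points into $k$ nonempty clusters is the sum of the squared distances from the points to their cluster centroids. We want to keep and rescale $r$ columns of $A$ so that the cost of every such partition changes by a factor of at most $1\pm\varepsilon$. Let $r(m,k,\varepsilon)$ be the least $r$ for which this is possible for every $n$ and every $A$.

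Throughout, $2\le k<m$, $0<\varepsilon<1/3$, and

$$
x=\frac{k}{m\varepsilon^2},\qquad \lambda=\min\{m/k,\ \ln k,\ \ln(1+x)\}.
$$

| Reference | Problem | Features | Guarantee |
|---|---|---|---|
| Folklore | $k$-means | $m(m+1)/2$ | all costs, exactly |
| [1] | $k$-means | $O(k\log k/\varepsilon^2)$ | ratio $3+\varepsilon$ |
| [2] | $k$-means | $O(k/\varepsilon^2)$ | all costs, $1\pm\varepsilon$ |
| Theorems 7, 8 | $k$-means | $\Theta(\min\{m^2,\sqrt{mk\lambda}/\varepsilon\})$ | all costs, $1\pm\varepsilon$ |
| From [2] | $z$ outliers | $O((k+z)/\varepsilon^2)$ | all costs, $1\pm\varepsilon$ |
| Theorem 9 | $z$ outliers | $\Theta(k/\varepsilon^2+z/\varepsilon)$ | all costs, $1\pm\varepsilon$ |

*Table 1: Bounds on the number of selected features.*

### 1.1 Prior Work

The algorithm of [1] samples features by approximate leverage scores, and deterministic variants appear in [4]. The closest result to ours is due to Cohen, Elder, Musco, Musco and Persu [2]. Building on spectral sparsification [3], they select $O(k/\varepsilon^2)$ columns that preserve the cost of every rank-$k$ projection, allowing a fixed additive offset. Clusterings are a special case of such projections.

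Two standard bounds involve $m$. First, all costs are determined by $AA^T$, so Carathéodory's theorem gives an exact selection of $m(m+1)/2$ columns in polynomial time. Second, [3] preserves all pairwise distances with $O(m/\varepsilon^2)$ columns; see also [6]. Neither bound improves on $\min\{k/\varepsilon^2,m^2\}$, which to our knowledge was the best available bound on $r(m,k,\varepsilon)$. If artificial features are allowed, $O(\log(k/\varepsilon)/\varepsilon^2)$ of them suffice [5].

A saving from $1/\varepsilon^2$ to $1/\varepsilon$, at a polylogarithmic price, is known for graphical spectral sketches and resistance sparsifiers [7, 8]. We borrow two ideas from the sparsification literature. One is to sparsify by repeated partial coloring, following Reis and Rothvoss [9]. The other is to keep the coloring orthogonal to the directions of largest variance, as in the discrepancy walks of [8].

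### 1.2 Summary of our Contributions

Theorems 7 and 8 together prove that

$$
r(m,k,\varepsilon)=\Theta\big(\min\{m^2,\ \sqrt{mk\lambda}/\varepsilon\}\big),
$$

with absolute constants.

If $m/k\ge1/\varepsilon^2$, this is $\Theta(k/\varepsilon^2)$. For smaller clusters, $\lambda$ lies between $\ln2$ and $O(\log(1/\varepsilon))$, so the dependence on $1/\varepsilon$ is nearly linear until the cap $m^2$ is reached. The improvement can be polynomial. For $k=2$ and $\varepsilon=1/m$, or for $k=\sqrt m$ and $\varepsilon=m^{-3/4}$, earlier results give $O(m^2)$ features. The correct answers are $\Theta(m^{3/2})$ and $\Theta(m^{3/2}\sqrt{\log m})$, respectively.

Theorem 9 applies the method to a bound that does not involve $m$: each cluster costs $1/\varepsilon^2$ features, while each outlier costs only $1/\varepsilon$.

The main technical ingredient is Lemma 5. It bounds how well a clustering can correlate with a Gaussian matrix whose entries may be dependent.

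## 2 Linear Algebraic Formulation and our Approach

### 2.1 Linear Algebraic Formulation

As in [1], a $k$-clustering $S_1,\dots,S_k$ is represented by the matrix $X\in\mathbb R^{m\times k}$ with columns $\mathbf 1_{S_i}/\sqrt{|S_i|}$. The matrix $P=XX^T$ is a doubly stochastic orthogonal projection with $\|P\|_F^2=k$. If $A$ has rows $a_u$, the cost of the clustering is

$$
\mathcal F(A,X)=\|(I-P)A\|_F^2=\frac12\sum_{u,v}P_{uv}\|a_u-a_v\|^2
=\|A\|_F^2-\sum_{i}\frac{\|\sum_{u\in S_i}a_u\|^2}{|S_i|}. \tag{1}
$$

**Definition 1.** Given weights $w\in\mathbb R_{\ge0}^n$, form $C$ by multiplying column $j$ of $A$ by $\sqrt{w_j}$ and deleting the columns of weight zero. We call $C$ an *$\varepsilon$-selection* if $|\mathcal F(C,X)-\mathcal F(A,X)|\le\varepsilon\mathcal F(A,X)$ for every $k$-clustering $X$.

### 2.2 Our Approach

We delete a constant fraction of the features in each round. Suppose that $n$ features remain and that the data has unit Frobenius norm. A round perturbs the Gram matrix by about $1/\sqrt n$ in Frobenius norm. The Cauchy–Schwarz inequality then bounds the effect on a rank-$k$ projection by $\sqrt{k/n}$, which is the source of the bound $k/\varepsilon^2$.

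We spread the perturbation over about $n$ directions, each of size $O(1/n)$. A clustering of $m\ll n$ points has too little freedom to align with all of them. Its error is therefore about $\sqrt{mk}/n$, up to the logarithm identified in Lemma 5.

This controls the variation within the clusters of a good solution. The centroids of that solution may be arbitrarily far apart, so they need separate treatment. We replace their differences by a dictionary of total squared length $O(k)$.

## 3 Preliminaries

**Basic Notation.** We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. For matrices, $\langle Y,Y'\rangle=\operatorname{Tr}(Y^TY')$. Vector norms are Euclidean, and $\mathbf e_u$ is a standard basis vector. The *absolute convex hull* of a set of vectors consists of their linear combinations with coefficients of $\ell_1$ norm at most one. Lemmas 4–6 are proved in the Appendix.

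### 3.1 Partial Colorings

We use the partial coloring theorem of Lovett and Meka, together with the form of their algorithm.

**Lemma 2 ([10]).** *Let $v_1,\dots,v_N\in\mathbb R^d$, let $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le d/16$, and let $0<\delta<0.1$. There is an algorithm with running time $\operatorname{poly}(N,d,1/\delta)$ whose output $y$ has the following properties with probability at least $0.1$:*

- *$y\in[-1,1]^d$, and $|y_j|\ge1-\delta$ for at least $d/2$ indices $j$;*
- *$|\langle v_i,y\rangle|\le c_i\|v_i\|$ for every $i$.*

*The output is a sum of $T$ steps. Each step is $\beta$ times a standard Gaussian vector in a subspace determined by the earlier steps, and $T\beta^2=O(1)$.*

**Definition 3.** A centered Gaussian matrix $\Delta$ is *$n$-flat* if $\mathbb E\|\Delta\|_F^2\le n$ and $\mathbb E\langle\Delta,Y\rangle^2\le\|Y\|_F^2$ for every fixed $Y$.

Submatrices of an $n$-flat matrix are $n$-flat. The next lemma produces the perturbation described in Section 2.2.

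**Lemma 4.** *Let $M$ have $n\ge128$ columns and satisfy $\|M\|_F^2\le3$, and let $a\in\mathbb R^n$. In expected polynomial time one can sample a vector $y\in[-1,1]^n$ with $\langle a,y\rangle=0$ and with $y_j\le-1+1/n$ for at least $n/8$ indices $j$. The matrix $\Psi=M\operatorname{diag}(y)M^T$ has the following properties.*

1. *Every entry of $\Psi$ has absolute value at most $150/n$.*
2. *There is a symmetric $n$-flat $\Delta$ such that $\mathbb Ef(\Psi)\lesssim\mathbb Ef(\Delta)/n$ for every seminorm $f$. In particular, $\mathbb E\|\Psi\|_F\lesssim1/\sqrt n$.*

*We denote this procedure by $y=\operatorname{Color}(M,a)$.*

### 3.2 Clusterings and Centroids

**Lemma 5.** *If $\Delta\in\mathbb R^{m\times m}$ is symmetric and $n$-flat, then*

$$
\mathbb E\max_X|\langle\Delta,XX^T\rangle|\lesssim\sqrt{mk\,\min\{\ln k,\ \ln(1+n/m)\}},
$$

*where $X$ ranges over all $k$-clusterings.*

The bound with $\ln k$ is a union bound. The other bound says that each point behaves as if it had only $(n/m)^{O(1)}$ clusters to choose from, however large $k$ is.

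The last lemma supplies the dictionary. Its proof uses the landmark hierarchy of Thorup and Zwick [11].

**Lemma 6.** *Given at most $k$ distinct points, one can construct in expected polynomial time a matrix $Z$ with $\|Z\|_F^2\lesssim k$ that has the following property. For any two of the points $b\ne b'$, the vector $(b-b')/\|b-b'\|$ lies in the absolute convex hull of the rows of $Z$.*

## 4 Feature Selection with Partial Colorings

> **Algorithm 1.**
>
> **Input:** $A\in\mathbb R^{m\times n}$, $k$, $\varepsilon$.
>
> **Output:** at most $r=c_1\sqrt{mk\lambda}/\varepsilon$ rescaled features, where $c_1$ is a large absolute constant.
>
> While the current matrix $A$ has $n>r$ columns:
>
> 1. Compute a constant-factor approximate $k$-means clustering $X_0$ of $A$, for instance by [12]. Set $B=X_0X_0^TA$ and $E=A-B$.
> 2. Apply Lemma 6 to the distinct rows of $B$ to get $Z$.
> 3. Let $M$ consist of the rows of $E/\|E\|_F$ and of $Z/\|Z\|_F$, omitting a block that is zero or empty. Let $a$ list the squared column norms of $E$.
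> 4. Draw $y=\operatorname{Color}(M,a)$, and round every $y_j\le-1+1/n$ to $-1$.
> 5. Multiply column $j$ of $A$ by $\sqrt{1+y_j}$, and delete the columns with $y_j=-1$.
>
> Return the current matrix as $C$.

**Theorem 7.** *Algorithm 1 runs in expected polynomial time. With probability at least $0.99$, it returns an $\varepsilon$-selection with $O(\sqrt{mk\lambda}/\varepsilon)$ columns. Consequently,*

$$r(m,k,\varepsilon)\lesssim\min\{m^2,\ \sqrt{mk\lambda}/\varepsilon\}.$$

In the language of [1], any $\gamma$-approximate clustering of $C$ is a $(1+3\varepsilon)\gamma$-approximate clustering of $A$. Since all costs are preserved, this remains true under any constraints on the allowed partitions.

*Proof.* The bound $m^2$ is the Carathéodory bound of Section 1.1. For $\nu>0$, define

$$
\eta(\nu)=\frac1\nu\sqrt{mk\,\min\{m/k,\ \ln k,\ \ln(1+\nu/m)\}}.
$$

The function $\sqrt\nu\,\eta(\nu)$ is nonincreasing. Since $\ln(1+t)\ge\ln2\cdot\min\{1,t\}$, we also have

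$$
\eta(\nu)\gtrsim\sqrt{k\min\{m,\nu\}}\,/\,\nu. \tag{2}
$$

Let $r_0=\sqrt{mk\lambda}/\varepsilon$. The same inequality for the logarithm gives $r_0\ge k$, so $r\ge\max\{k,128\}$ when $c_1\ge64$. Moreover, $\lambda\le x$ gives $r_0/m=\sqrt{x\lambda}\le x$. Hence $\eta(r_0)\le\varepsilon$, and

$$
\eta(r)\le\varepsilon/\sqrt{c_1}. \tag{3}
$$

*One round.* Condition on everything up to Step 3 of a round with $n$ columns. Let $D=\operatorname{diag}(y)$ before rounding, let $\Psi=MDM^T$, and let $\Psi_E$ be the principal block of $\Psi$ that corresponds to $E$. Denote the rows of $B$ and $E$ by $b_u$ and $e_u$.

Fix a clustering $X$, and write $P=XX^T$, $Q=I-P$ and $F=\mathcal F(A,X)$. By the choice of $X_0$, the identity (1), and the triangle inequality,

$$
\|E\|_F^2\lesssim F,\qquad \sum_{u,v}P_{uv}\|b_u-b_v\|^2=2\|QB\|_F^2\lesssim F. \tag{4}
$$

The weights $1+y_j$ change the cost by $\operatorname{Tr}(QADA^T)$. Since $\operatorname{Tr}(EDE^T)=\langle a,y\rangle=0$,

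$$
\operatorname{Tr}(QADA^T)=\underbrace{\operatorname{Tr}(QBDB^T)}_{\theta_1}+2\underbrace{\langle ED,QB\rangle}_{\theta_2}-\underbrace{\langle EDE^T,P\rangle}_{\theta_3}.
$$

We begin with $\theta_1=\frac12\sum_{u,v}P_{uv}(b_u-b_v)^TD(b_u-b_v)$. By Lemma 4, any two rows $\zeta,\zeta'$ of $Z$ satisfy $|\zeta^TD\zeta'|\le150\|Z\|_F^2/n$. This bound extends to the absolute convex hull of the rows. Lemma 6 and (4) then give

$$
|\theta_1|\lesssim(k/n)F. \tag{5}
$$

Next, $\theta_2=\sum_{u,v}P_{uv}\,e_u^TD(b_u-b_v)$. Let $\mu_u$ be the maximum of $|e_u^TD\zeta|$ over the rows $\zeta$ of $Z$. By Lemma 6 and Cauchy–Schwarz,

$$
|\theta_2|\le\sum_{u,v}P_{uv}\mu_u\|b_u-b_v\|\le\Big(\sum_u\mu_u^2\Big)^{1/2}\Big(\sum_{u,v}P_{uv}\|b_u-b_v\|^2\Big)^{1/2}.
$$

Each $\mu_u$ is $\|E\|_F\|Z\|_F$ times the absolute value of an entry in row $u$ of $\Psi$. Therefore

$$
|\theta_2|\lesssim\sqrt k\,\min\{\sqrt m/n,\ \|\Psi\|_F\}\,F. \tag{6}
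$$

Finally, $|\theta_3|\lesssim WF$, where $W=\max_{X'}|\langle\Psi_E,X'X'^T\rangle|$. The entries of $X'X'^T$ are nonnegative and sum to $m$, so $W\le150m/n$. Also, $W$ is a seminorm of $\Psi$, so Lemmas 4 and 5 bound its expectation. Together these two bounds give

$$
\mathbb EW\lesssim\eta(n). \tag{7}
$$

Rounding changes each weight by at most $1/n$, and hence changes the cost by at most $F/n$. The factors multiplying $F$ in all these bounds are independent of $X$. By (2) and (5)–(7), the round therefore changes every cost by a factor within $1\pm\xi$, where $\mathbb E\xi\lesssim\eta(n)$.

*All rounds.* The column counts of successive rounds satisfy $n_{i+1}\le\frac78n_i$ and $n_i>r$. Thus there are logarithmically many rounds, and always

$$\sum_i\eta(n_i)\le\eta(r)\sum_i\sqrt{r/n_i}\le16\,\eta(r).$$

By (3), $\mathbb E\sum_i\xi_i\lesssim\varepsilon/\sqrt{c_1}$. For large $c_1$, Markov's inequality gives $\sum_i\xi_i\le\varepsilon/2$ with probability at least $0.99$. Every cost is then multiplied by a factor in $[1-\varepsilon/2,\ e^{\varepsilon/2}]\subseteq[1-\varepsilon,1+\varepsilon]$. ∎

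## 5 A Matching Lower Bound

**Theorem 8.** *For all $m,k,\varepsilon$ there is a matrix $A$ with $m$ rows for which every $\varepsilon$-selection has*

$$\Omega\big(\min\{m^2,\ \sqrt{mk\lambda}/\varepsilon\}\big)$$

*columns. This holds even if $\mathcal F(C,X)$ in Definition 1 is replaced by $\mathcal F(C,X)+c$, for any offset $c$ independent of $X$.*

In the hard instance, each feature alone carries the inner product between one "anchor" and one "probe". Deleting most features corrupts most of these inner products. We then build two clusterings in which the errors accumulate with opposite signs.

*Proof.* We first make two reductions.

*At least $k-1$ features are needed.* Take the points $\mathbf e_1,\dots,\mathbf e_{k-1}$ and $m-k+1\ge2$ copies of the origin. Some clustering has cost zero, so $c=0$. Suppose that feature $j$ is deleted. Pair $\mathbf e_j$ with one copy of the origin, group the other copies together, and leave the remaining points as singletons. This clustering has positive cost in $A$ and zero cost in $C$, a contradiction. Since $\sqrt{mk\lambda}/\varepsilon\le k/\varepsilon^2$, this proves the theorem when $\varepsilon>1/2048$ or $m<66$. We now exclude those cases.

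*We may assume $k\le m/33$.* Take a $k'$-clustering with $k'\le k$, and arrange each cluster as a path in uniformly random order. Keep a uniformly random set of $m-k$ of the $m-k'$ links. The components form a $k$-clustering. By (1) and symmetry, each kept link contributes in expectation half the mean squared distance between two different members of its original cluster. So for any data matrix, the expected new cost is $\frac{m-k}{m-k'}$ times the old cost.

It follows that a selection for $k$ is also a selection for $k'$, with a rescaled offset. If $k>m/33$, we pass to $k'=\lfloor m/33\rfloor$. For both values, the claimed bound is of order $\min\{m^2,m/\varepsilon\}$.

*The instance.* Let $k_0$ be the largest power of two not exceeding $k/2$. Let $s_0$ be the largest power of two not exceeding $m/(66k_0)$. Then $k_0\asymp k$ and $s_0\asymp m/k$. We will choose powers of two $s,h,\kappa,\ell$ such that

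$$
h\le s\le s_0,\qquad \kappa\le k_0,\qquad \ell\le\lceil h/2\rceil,\qquad 16^{\ell-1}\le\kappa,\qquad h\kappa\le\frac{\sqrt{\ell/s}}{2048\,\varepsilon}. \tag{8}
$$

Put $t=s/h$. There are $k_0/\kappa$ blocks. Each block has $\kappa$ groups of $h$ anchors, and $32\kappa s$ probes. There is one feature $(a,p)$ for each anchor $a$ and probe $p$ in a common block, so $n=32k_0sh\kappa$. The points are as follows:

- for each anchor $a$, $t$ copies of each of $\pm\alpha_a$, where $\alpha_a=t^{-1/2}\sum_p\mathbf e_{(a,p)}$;
- for each probe $p$, the two points $\pm\beta_p$, where $\beta_p=\sum_a\mathbf e_{(a,p)}$;
- $m-66k_0s$ copies of the origin.

Every column has squared norm $4$, so every clustering costs at most $4n$.

Suppose that a selection uses at most $n/16$ features. Put $d=\mathbf 1-w$ and $D=\operatorname{diag}(d)$. Call a probe $p$ *rich* for a group $g$ of its block if $d_{(a,p)}=1$ for at least half of the anchors $a\in g$. At most one eighth of the group–probe pairs fail to be rich. Hence there are $\lceil k_0/2\rceil$ groups with at least $24\kappa s$ rich probes each. Fix these groups.

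*Accumulating the errors.* Let $p$ be rich for $g$, and let $\sigma_a$, $a\in g$, be independent random signs. We claim that

$$
\Pr\Big[\Big|\sum_{a\in g}\sigma_ad_{(a,p)}\Big|\ge\frac{\sqrt{\ell h}}4\Big]\ge16^{-\ell}\ge\frac1{16\kappa}. \tag{9}
$$

Among the coefficients equal to one, choose $\ell$ disjoint sets of a common size $j\ge h/(4\ell)$. By the Paley–Zygmund inequality and symmetry, the signs in each set sum to at least $\sqrt j/2$ with probability at least $3/32$. Independently, the remaining terms have a nonnegative sum with probability at least $1/2$. Counting both tails gives (9).

Now process the fixed groups in turn, assigning $s$ unused probes to each. When we reach $g$, at least $16\kappa s$ of its rich probes are unused. By (9), some choice of the signs $\sigma_a$ satisfies the event in (9) for at least $s$ of them. Assign $s$ such probes to $g$, and let $\tau_p$ be the sign of the sum for probe $p$.

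Let $U_g$ consist of all copies of the points $\sigma_a\alpha_a$ with $a\in g$. Let $V_g$ consist of the points $\tau_p\beta_p$ for the assigned probes. Each of these has $s$ points, and their sums $u_g,v_g$ satisfy

$$
u_g^TDv_g\ge\sqrt t\cdot s\cdot\sqrt{\ell h}/4=s\sqrt{\ell s}/4.
$$

For each fixed group, the clustering $X^+$ has the clusters $U_g\cup V_g$ and $(-U_g)\cup(-V_g)$. The clustering $X^-$ has $U_g\cup(-V_g)$ and $(-U_g)\cup V_g$.

At least $k$ points are left over, and they sum to zero. If $k>2$, we have used fewer than $k$ clusters, and we divide the leftover points among the others in the same way in $X^+$ and $X^-$. If $k=2$, we add them to the cluster containing $U_g$.

Let $G(X)=\mathcal F(A,X)-\mathcal F(C,X)$. By the last form of (1), each of the two clusters $S$ of a group contributes $4u_g^TDv_g/|S|>0$ to $G(X^-)-G(X^+)$. All other terms cancel. At least one cluster of each group has size $2s$, so

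$$
G(X^-)-G(X^+)\ge k_0\sqrt{\ell s}/4.
$$

On the other hand, $|G(X^\pm)-c|\le4\varepsilon n$, and (8) gives $8\varepsilon n\le k_0\sqrt{\ell s}/8$. This is a contradiction. Thus more than $n/16=2k_0sh\kappa$ features are needed.

*The parameters.* Let $\rho=1/(2048\,\varepsilon\sqrt{s_0})$, so that $\rho\asymp\sqrt x$.

If $\rho<1$, take $h=\kappa=\ell=1$, and let $s$ be the largest power of two not exceeding $(2048\varepsilon)^{-2}$. Then (8) holds, and the lower bound is $\Omega(k/\varepsilon^2)$, which suffices.

If $\rho\ge1$, take $s=s_0$. Let $\ell$ be the largest power of two that either equals $1$ or satisfies

$$2\ell\le s_0,\qquad16^\ell\le k_0,\qquad2\ell\,16^\ell\le\rho.$$

Since $2\ell$ violates one of these conditions, $\ell\gtrsim\lambda$. Start with $(h,\kappa)=(1,1)$ if $\ell=1$, and with $(2\ell,16^\ell)$ otherwise. Then (8) holds. Double $h$ or $\kappa$ for as long as (8) permits. At the end, either $h\kappa=s_0k_0\asymp m$ or $h\kappa>\rho\sqrt\ell/2$. The lower bound is $\Omega(m^2)$ in the first case, and $\Omega(m\sqrt{x\lambda})=\Omega(\sqrt{mk\lambda}/\varepsilon)$ in the second. ∎

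## 6 Feature Selection with Outliers

A *$k$-clustering with $z$ outliers* discards $z$ points and partitions the others into $k$ clusters. Equivalently, it is a $(k+z)$-clustering with $z$ designated singletons, so [2] gives a selection of $O((k+z)/\varepsilon^2)$ features.

**Theorem 9.** *Let $k\ge2$ and $z\ge0$. In the worst case over all $m$, $n$ and $A$, the number of rescaled features needed to preserve the cost of every $k$-clustering with $z$ outliers within $1\pm\varepsilon$ is $\Theta(k/\varepsilon^2+z/\varepsilon)$.*

Thus up to $k/\varepsilon$ outliers change the number of features by only a constant factor.

*Proof.* We modify Algorithm 1. Let $X_0$ be an optimal $k$-clustering with $z$ outliers, and let $O_0$ be its outlier set. Then $e_u=0$ for $u\in O_0$, and $\|Z\|_F^2\lesssim k+z$. Apply Lemma 6 also to the $k$ centroids alone to get $Z'$, and add $Z'/\|Z'\|_F$ to $M$ as a third block.

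For any $k$-clustering with $z$ outliers, (4) still holds. The proof of (5) gives $|\theta_1|\lesssim(k+z)F/n$.

In $\theta_2$, only the terms with $u\notin O_0$ are nonzero. For those with $v\notin O_0$, the proof of (6) with $Z'$ gives a total of $O(\sqrt k\,\|\Psi\|_FF)$. For those with $v\in O_0$, we use $Z$, the entrywise bound on $\Psi$, and the identity $\sum_{v\in O_0}\sum_uP_{uv}=z$. By Cauchy–Schwarz, their total is at most

$$
\frac{150}n\|E\|_F\|Z\|_F\sqrt z\,\Big(\sum_{u,v}P_{uv}\|b_u-b_v\|^2\Big)^{1/2}\lesssim\frac{k+z}nF.
$$

Finally, $P$ is a rank-$k$ projection plus $z$ diagonal entries equal to one. So $|\theta_3|\lesssim(\sqrt k\,\|\Psi\|_F+z/n)F$.

A round therefore has expected relative error $O(\sqrt{k/n}+(k+z)/n)$. Summing over the rounds as before, we may continue until $O(k/\varepsilon^2+z/\varepsilon)$ columns remain.

For the lower bound, take the instance of Theorem 8 with at least $k/\varepsilon^2$ points, and append $z$ points to serve as outliers. This gives $\Omega(k/\varepsilon^2)$, which suffices if $z\le1/\varepsilon$. Otherwise take $m=k+z+1$. The clusterings with $z$ outliers are then exactly the $(m-1)$-clusterings, and Theorem 8 gives $\Omega(\min\{m^2,m/\varepsilon\})=\Omega(z/\varepsilon)$. ∎

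## 7 Conclusions

We determined, up to a constant factor, how many rescaled features preserve all $k$-means costs of $m$ points. The bound $k/\varepsilon^2$ is tight exactly when the average cluster has $\Omega(1/\varepsilon^2)$ points.

Two limitations should be noted. Our lower bounds concern the preservation of all costs, and we do not claim them for selections that need only yield a good optimal clustering. Also, the algorithm has large constants and we have not tested it empirically. It would be useful to reach the same number of features at the speed of the sampling method of [1].

## Appendix

### Proof of Lemma 4

Let $J$ be the set of columns of $M$ with squared norm at most $6/n$, so that $|J|\ge n/2$. We set $y_j=0$ outside $J$. Consider the linear map $\mathcal L(y)=M\operatorname{diag}(y)M^T$ on $\mathbb R^J$. Write its entries as $\langle v_i,y\rangle$, ignoring those with $v_i=0$. If $M^{(j)}$ denotes column $j$, then

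$$\sum_i\|v_i\|^2=\sum_{j\in J}\|M^{(j)}\|^4\le18/n.$$

Set $c_i=150/(n\|v_i\|)$. Since $e^{-t}\le1/t$, we have $\sum_ie^{-c_i^2/16}\le16\cdot18\,n/150^2\le n/64$.

Add constraints with threshold zero for the restriction of $a$ to $J$ and for the top $\lfloor n/128\rfloor$ right singular vectors of $\mathcal L$. There are at most $n/64$ of these. Let $H$ be the projection onto their orthogonal complement. Then the squared operator norm of $\mathcal LH$ is at most $(18/n)/(n/128)=(48/n)^2$. For a standard Gaussian vector $g$, the matrix $\Delta=\frac n{48}\mathcal L(Hg)$ is therefore symmetric and $n$-flat.

Since $n/32\le|J|/16$, Lemma 2 applies with $\delta=1/n$. Repeat the algorithm until its conclusions hold, and negate $y$ if necessary. This gives every claim except property 2.

For property 2, let $\tilde y$ be the output of a single unconditioned run. Add to each step $\beta$ times a fresh standard Gaussian vector in the orthogonal complement of that step's subspace. The total is distributed as $\sqrt{T\beta^2}\,g$, and its conditional mean given the walk is $\tilde y$. Jensen's inequality gives $\mathbb Ef(\mathcal L(H\tilde y))\lesssim\mathbb Ef(\mathcal L(Hg))$. A successful run has $\tilde y=H\tilde y$, and conditioning on success increases the expectation by a factor of at most ten. ∎

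### Proof of Lemma 5

We first treat clusters with a common normalization. The proof encodes a clustering by a short random message, using Maurey's sampling argument [13] and signed hashing [14].

**Lemma 10.** *Let $\Delta\in\mathbb R^{m\times m}$ be symmetric and $n$-flat, with $n\ge m$. Let $q,t$ be positive integers, and put $L=2+n/(qt)$. Let $\mathcal T$ consist of all matrices $T=\sum_{i=1}^qx_ix_i^T$, where $x_i=\mathbf 1_{S_i}/\sqrt t$ and the sets $S_i\subseteq[m]$ are disjoint, possibly empty, and of size at most $t$. Then*

$$\mathbb E\max_{T\in\mathcal T}|\langle\Delta,T\rangle|\lesssim q\sqrt{t\ln L}.$$

*Proof.* Since $0\in\mathcal T$ and $\Delta$ has the same law as $-\Delta$, it suffices to prove the bound without absolute values. We will use $n/L\le qt$ repeatedly.

**Step 1: removing a spectrally small part.** Let $\Pi$ project onto the top $\min\{m,\lfloor qL^2\rfloor\}$ eigenvectors of $\mathbb E\Delta^2$. Put $\Pi'=I-\Pi$ and $\Delta'=\Pi'\Delta\Pi'$. The matrix $\mathbb E\Delta'^2\preceq\Pi'(\mathbb E\Delta^2)\Pi'$ has trace at most $n$ and spectral norm at most $n/(qL^2)$.

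Write $\Delta'=\sum_ig_iG_i$ with independent standard Gaussians $g_i$ and symmetric matrices $G_i$. Wick's formula and the inequality $\operatorname{Tr}(G_iG_jG_iG_j)\le\operatorname{Tr}(G_i^2G_j^2)$ give

$$
\mathbb E\operatorname{Tr}\Delta'^4\le3\operatorname{Tr}\big[(\mathbb E\Delta'^2)^2\big]\le\frac{3n^2}{qL^2}\le3qt^2.
$$

Every $T\in\mathcal T$ has rank at most $q$ and spectral norm at most one. By Hölder's inequality for Schatten norms,

$$\mathbb E\max_T\langle\Delta',T\rangle\le q^{3/4}(3qt^2)^{1/4}\lesssim q\sqrt t.$$

Since $\Delta-\Delta'=\Pi\Delta+\Pi'\Delta\Pi$ and $T$ is symmetric,

$$\langle\Delta-\Delta',T\rangle=2\langle\Gamma,T\Pi\rangle,\qquad\Gamma=\tfrac12(I+\Pi')\Delta.$$

The matrix $\Gamma$ is $n$-flat. It remains to bound $\mathbb E\max_T\langle\Gamma,T\Pi\rangle$.

Define the quadratic forms $V(Y)=\mathbb E\langle\Gamma,Y\rangle^2$ and $N(z)=\mathbb E\|\Gamma z\|^2$. Then $V(Y)\le\|Y\|_F^2$, and by Bessel's inequality,

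$$
\sum_iV(x_iz^T)\le N(z)=\sum_uV(\mathbf e_uz^T). \tag{10}
$$

In Steps 2–4 we fix $T$ and encode it at random. The expectations in these steps are over the encoding, which is independent of $\Gamma$.

**Step 2: sampling the right factor.** For $v\in[m]$, put

$$p_v=\min\{1,\ \|\Pi\mathbf e_v\|^2+(q/n)N(\Pi\mathbf e_v)\}.$$

These numbers do not depend on $T$, and $\sum_vp_v\le qL^2+q\le2qL^2$. Keep each $v\in\bigcup_iS_i$ independently with probability $p_v$, and set

$$z_i=t^{-1/2}\sum_{v\in S_i\text{ kept}}\Pi\mathbf e_v/p_v.$$

Then $\mathbb Ez_i=\Pi x_i$. Each point of $S_i$ adds variance at most $1/t$ in the form $\|\cdot\|^2$, and at most $n/(qt)$ in the form $N$. Also $\sum_iN(\Pi x_i)\le n$. Hence

$$
\mathbb E\|z_i\|^2\le2,\qquad\mathbb E\sum_iN(z_i)\le2n. \tag{11}
$$

**Step 3: hashing the cluster labels.** Let $K=\lceil n/q\rceil$, so that $K\le Lt$. Give each $i$ an independent uniform label $h(i)\in[K]$ and an independent uniform sign $\sigma_i$. Define $w_\kappa=\sum_{i:h(i)=\kappa}\sigma_iz_i$ and

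$$
Y_0=\sum_i\sigma_ix_iw_{h(i)}^T=\sum_ix_iz_i^T+\sum_{i<j}\sigma_i\sigma_j\mathbf 1_{h(i)=h(j)}\,(x_iz_j^T+x_jz_i^T).
$$

The coefficients in the last sum are centered and uncorrelated, with variance $1/K$. Thus $\mathbb EY_0=T\Pi$. By (10) and (11),

$$
\mathbb EV(Y_0)\le2q+\frac2K\cdot2n\le6q,\qquad\mathbb E\sum_\kappa N(w_\kappa)\le2n. \tag{12}
$$

The *first message* is the set of triples $(v,h(i),\sigma_i)$ over all $i$ and all kept $v\in S_i$. It determines every $w_\kappa$. It is a subset of a universe of size $U=2Km\le2qK^2$, and its expected size is at most $\nu=\min\{qt,2qL^2\}$.

Give each subset of size $j$ the weight $\pi_1=2^{-j-1}/\binom Uj$. These weights sum to at most one. Since $\ln\binom Uj\le j\ln(eU/j)\le j\ln(2K^2)+q$, we get

$$
\mathbb E\ln(1/\pi_1)\lesssim\nu\ln(Lt)\lesssim qt\ln L. \tag{13}
$$

For the last inequality, use $\nu\le qt$ when $t\le L^4$, and $\nu\le2q\sqrt t$ when $t>L^4$.

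**Step 4: sampling the left factor.** The numbers $\theta_{u\kappa}=\min\{1,V(\mathbf e_uw_\kappa^T)\}$ are determined by the first message. By (10) and (12), $\mathbb E\sum_{u,\kappa}\theta_{u\kappa}\le2n$.

The matrix $Y_0$ is a sum of at most $qt$ terms $t^{-1/2}\sigma_i\mathbf e_uw_{h(i)}^T$, one for each $i$ and $u\in S_i$. Keep each term independently with probability $\theta_{u,h(i)}$, and divide each kept term by that probability. Call the resulting sum $Y$.

Each term adds variance at most $1/t$ in the form $V$. Terms of probability zero are almost surely orthogonal to $\Gamma$, and only finitely many such terms can arise. So for almost every $\Gamma$ and every $T$,

$$
\mathbb E\langle\Gamma,Y\rangle=\langle\Gamma,T\Pi\rangle,\qquad\mathbb EV(Y)\le7q. \tag{14}
$$

The *second message* lists the kept pairs $(u,h(i))$ with their signs. The two messages together determine $Y$.

Given the first message, let $\pi_2$ be the law that includes each pair $(u,\kappa)\in[m]\times[K]$ independently with probability $\theta_{u\kappa}/L\le1/2$, with a uniform sign. For the actual second message,

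$$\ln(1/\pi_2)\le\frac2L\sum_{u,\kappa}\theta_{u\kappa}+\sum_{(u,\kappa)\text{ kept}}\ln\frac{2L}{\theta_{u\kappa}}.$$

Since $\theta\ln(1/\theta)\le1$ on $(0,1]$,

$$
\mathbb E\ln(1/\pi_2)\le4n/L+qt\,(\ln(2L)+1)\lesssim qt\ln L. \tag{15}
$$

**Step 5: a weighted union bound.** Let $\omega$ range over the pairs of messages, with weights $\pi(\omega)=\pi_1\pi_2$. Neither $\pi$ nor the decoding map $\omega\mapsto Y(\omega)$ depends on $T$. For $\beta>0$, put

$$\Phi=\sum_\omega\pi(\omega)\exp\Big(\beta\langle\Gamma,Y(\omega)\rangle-\tfrac{\beta^2}2V(Y(\omega))\Big).$$

Then $\mathbb E_\Gamma\Phi\le1$, so $\mathbb E_\Gamma\ln\Phi\le0$. Every $\omega$ of positive weight satisfies

$$\langle\Gamma,Y(\omega)\rangle\le\frac\beta2V(Y(\omega))+\frac{\ln(1/\pi(\omega))+\ln\Phi}\beta.$$

Average this inequality over the encoding of $T$, using (13)–(15). Then maximize over $T$ and take the expectation over $\Gamma$. The result is

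$$\mathbb E\max_T\langle\Gamma,T\Pi\rangle\lesssim\beta q+\frac{qt\ln L}\beta.$$

Choosing $\beta=\sqrt{t\ln L}$ proves Lemma 10. ∎

We now prove Lemma 5. There are at most $k^m$ clusterings, and each $\langle\Delta,XX^T\rangle$ is Gaussian with variance at most $k$. This gives the bound $O(\sqrt{mk\ln k})$.

If $n\le m$, Cauchy–Schwarz gives the bound $\sqrt{kn}\lesssim\sqrt{mk\ln(1+n/m)}$.

Suppose that $n>m$. For each power of two $t<2m$, at most $q=\min\{k,\lfloor2m/t\rfloor\}$ clusters have size in $(t/2,t]$. They contribute $\sum_i(t/|S_i|)\,x_ix_i^T$ to $XX^T$. The coefficients are at most $2$, and $\mathcal T$ is closed under deleting sets. So this contribution lies in twice the convex hull of $\mathcal T$. By Lemma 10, the expected maximum is at most a constant times

$$
\sum_{t\le2m/k}k\sqrt{t\ln\Big(2+\frac n{kt}\Big)}+\sum_{t>2m/k}\frac m{\sqrt t}\sqrt{\ln\Big(2+\frac nm\Big)}.
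$$

Both sums run over powers of two. The term that is $j$ doublings away from $2m/k$ is $O\big(2^{-j/2}\sqrt{mk\,(j+\ln(2+n/m))}\big)$. The total is therefore $O(\sqrt{mk\ln(1+n/m)})$. ∎

### Proof of Lemma 6

We prove by induction on the number $k$ of points that $\|Z\|_F^2\le25000\,k$ is achievable. Let $N(b)$ consist of the $1000$ points nearest to $b$, including $b$ itself, or of all the points if there are fewer. Put in $Z$ the rows $4(b-b')/\|b-b'\|$ for every $b$ and every $b'\in N(b)\setminus\{b\}$. Their total squared norm is at most $16000\,k$. If $k\le1000$, we are done.

Otherwise, mark each point independently with probability $(\ln1000)/1000$. Then also mark every $b$ for which $N(b)$ received no mark. The expected number of marks is at most $k(1+\ln1000)/1000<0.008k$. After $O(1)$ expected trials we therefore obtain at most $k/100$ *landmarks* that meet every $N(b)$.

Apply the induction hypothesis to the landmarks, multiply the resulting rows by $6$, and add them to $Z$. Then

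$$\|Z\|_F^2\le16000\,k+36\cdot25000\,k/100=25000\,k.$$

Now take two points $b\ne b'$ at distance $d$. If $b'\in N(b)$ or $b\in N(b')$, the required property is immediate. Otherwise choose landmarks $a\in N(b)$ and $a'\in N(b')$. Then $\|b-a\|\le d$, $\|a'-b'\|\le d$ and $\|a-a'\|\le3d$. In the identity

$$\frac{b-b'}d=\frac{b-a}d+\frac{a-a'}d+\frac{a'-b'}d,$$

the three terms are combinations of rows of $Z$ whose coefficients have $\ell_1$ norms at most $\frac14$, $\frac12$ and $\frac14$. Their sum thus lies in the absolute convex hull of the rows. ∎
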